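\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hscale=0.7,centering]{geometry}
\numberwithin{equation}{section}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\scov}{\widehat{\operatorname{cov}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{A short proof of the limit theorems for the spatial Bergsma statistic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The spatial Bergsma statistic of Kappara, Bose and Bhattacharjee is a weighted average of estimated Bergsma correlations between regions. We give a short proof of its limit theorem under spatial pairwise independence. The estimated covariance is an integral of the same estimate for $2\times2$ tables, and for a table it has a closed form. After this, the only probabilistic limit theorems needed are the scalar strong law and the finite dimensional central limit theorem. The original statement needs one correction: the normal variables in the limit can be correlated across different pairs of regions. We find the limit under the original hypotheses, and determine exactly when it agrees with the original formula. It does so whenever every four regions are independent. The same tools give asymptotic normality under dependence.
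\end{abstract}

\noindent\textbf{Keywords:} Bergsma's correlation, distance covariance, pairwise independence, spatial association, $2\times2$ table.\vskip5pt

\noindent\textbf{AMS Subject classification}: Primary 62E20; Secondary 62H20, 62H11, 60F05.

\section{Introduction}

\textit{Spatial pairwise independence} is the hypothesis that the measurements from any two of $R$ regions are independent. To test it from $T$ independent replications, \citet{KBB23} introduced a statistic $\tilde S_B$, built from the estimate $\tilde\kappa$ of the covariance of \citet{B06}. Their main result, Theorem 2, gives the limit law of $T\tilde S_B$ under this hypothesis as a weighted sum of centered chi-square variables. Their Theorem 1 gives asymptotic normality under dependence. Both proofs begin with expansions of $\tilde\kappa$ from \citet{KBB22}, where these are derived from the projections of four $U$-statistics. The null case then follows, in outline, the proof of the limit theorem for degenerate $U$-statistics.

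Up to a constant, Bergsma's covariance is the squared distance covariance of \citet{SRB07}, and much is known for a single pair of variables. For null limits see \citet{B06}, \citet{L13} and \citet{E26}, and for consistency under first moments see \citet{J19}. \citet{FR22} avoid $U$-statistic expansions by working with random functionals on a Hilbert space. The shortest route we know writes the plug-in estimate as the squared norm of an empirical cross-covariance, and applies a strong law and a central limit theorem in Hilbert space; see \citet{DFG26}. To reach $\tilde S_B$ along that route, one must still pass from the plug-in estimate to $\tilde\kappa$. The two differ at order $1/T$, so this step affects the null limit.

In Section \ref{sec:methods} we treat $\tilde\kappa$ directly, by computing it for zero-one data and integrating over thresholds. The resulting identity (Lemma \ref{lem:id}) is the new ingredient. Together with dominated convergence, it handles the estimated kernel, the centering and the denominators of $\tilde S_B$. No $U$-statistic theory and no infinite dimensional limit theorem is needed. The other ingredients are known. The integral and eigenfunction formulas of Section \ref{sec:kappa}, and the interpretation of the population coefficient through $2\times2$ tables, are due to \citet{B06}. Reduction to two-point metrics by bilinearity is used for trees by \citet{GH26}. Eigenfunction expansions of quadratic statistics go back at least to \citet{AD52} and \citet{BKR61}.

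In Section \ref{sec:sb} we prove both theorems, numbered as in the arXiv text of \citet{KBB23}, to which all our comparisons refer. Their Theorem 2 asserts that all the normal variables in the limit are independent. This is false under pairwise independence alone, as an example in Section \ref{sec:ex} shows. We keep the hypotheses, obtain the correct covariances, and recover the asserted limit in every case where it is true. Independence assumptions of higher order appear in a related setting in \citet{BP22}.

\section{Methods and Materials}\label{sec:methods}

Let $(X_1,\dots,X_R)$ have marginal distribution functions $F_i$. We observe $T\ge2$ independent copies $(x_{im},1\le i\le R)$, $m=1,\dots,T$. Throughout, each $X_i$ has a finite mean and is not constant. These are the conditions under which \citet{KBB23} can define their kernel and correlation.

A bar denotes an average over the $T$ observations, and $\scov(U,V):=\overline{UV}-\overline U\,\overline V$. Integrals, norms and inner products refer to Lebesgue measure on $\BR$ or $\BR^2$. The norm is that of $L^2$, and $(f\otimes g)(s,t):=f(s)g(t)$.

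\subsection{Bergsma's covariance}\label{sec:kappa}

With $\gamma_i(x):=\BE|x-X_i|$, Bergsma's kernel and covariance are
\[
h_i(x,y):=-\tfrac12\big[|x-y|-\gamma_i(x)-\gamma_i(y)+\BE\gamma_i(X_i)\big],\qquad
\kappa^{(ij)}:=\BE\big[h_i(x_{i1},x_{i2})h_j(x_{j1},x_{j2})\big].
\]
Put
\[
\Delta_{ij}(s,t):=\cov\big(\one\{X_i\le s\},\one\{X_j\le t\}\big),\qquad
\tau_i:=\int F_i(1-F_i)\in(0,\infty).
\]
Let $\hat\Delta_{ij}$ and $\hat\tau_i$ be the same quantities with $\scov$ in place of $\cov$, and the empirical distribution function $\hat F_i$ in place of $F_i$.

Let $\phi_i(x)\in L^2(\BR)$ be the function $s\mapsto\one\{x\le s\}-F_i(s)$. Then $|x-y|=\|\phi_i(x)-\phi_i(y)\|^2$, $\BE\phi_i(X_i)=0$ and $\BE\|\phi_i(X_i)\|^2=\tau_i$. Expanding the square gives the first two formulas below, and Fubini's theorem gives the third:
\begin{equation}\label{eq:inner}
\gamma_i(x)=\|\phi_i(x)\|^2+\tau_i,\qquad h_i(x,y)=\langle\phi_i(x),\phi_i(y)\rangle,\qquad \kappa^{(ij)}=\|\Delta_{ij}\|^2\le\tau_i\tau_j.
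\end{equation}

The kernel $\Delta_{ii}$ is symmetric and square integrable. So $L^2(\BR)$ has an orthonormal basis of its eigenfunctions $e_k^{(i)}$, with eigenvalues $\lambda_k^{(i)}$. Since $\Delta_{ii}$ is the covariance kernel of $\phi_i(X_i)$, the coordinates $\langle\phi_i(X_i),e_k^{(i)}\rangle$ are uncorrelated, with mean $0$ and variances $\lambda_k^{(i)}$. We discard those with variance $0$, which vanish almost surely, and write the others as $(\lambda_k^{(i)})^{1/2}g_k^{(i)}(X_i)$. The $g_k^{(i)}$ are then centered and orthonormal in $L^2(F_i)$. By Parseval's identity,
\begin{equation}\label{eq:eigen}
h_i(x,y)=\sum_k\lambda_k^{(i)}g_k^{(i)}(x)g_k^{(i)}(y),\qquad
\tau_i=\sum_k\lambda_k^{(i)},\qquad
\kappa^{(ii)}=\sum_k\big(\lambda_k^{(i)}\big)^2>0,
\end{equation}
where the first series converges in $L^2(F_i\otimes F_i)$. Thus the eigen decomposition assumed by \citet{KBB23} always exists. Any other choice of orthonormal eigenfunctions of $h_i$ is obtained by changing the basis $e_k^{(i)}$ within eigenspaces. Parseval's identity in the basis $e_k^{(i)}\otimes e_l^{(j)}$ also gives, almost surely,
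\begin{equation}\label{eq:parseval}
\|\hat\Delta_{ij}\|^2=\sum_{k,l}\lambda_k^{(i)}\lambda_l^{(j)}\,\scov\big(g_k^{(i)}(X_i),g_l^{(j)}(X_j)\big)^2.
\end{equation}

\subsection{The estimate of $\kappa$}

For region $i$, let $D_{mn}:=|x_{im}-x_{in}|$, with row averages $D_{m\cdot}$ and overall average $D_{\cdot\cdot}$. The estimate used in $\tilde S_B$ is
\begin{equation}\label{eq:est}
\tilde\kappa^{(ij)}:=\frac1{T(T-1)}\sum_{m\ne n}\tilde h^{(i)}_{mn}\tilde h^{(j)}_{mn},\qquad
\tilde h^{(i)}_{mn}:=-\frac12\Big[D_{mn}-\frac T{T-1}\big(D_{m\cdot}+D_{n\cdot}-D_{\cdot\cdot}\big)\Big].
\end{equation}
In the next two lemmas $i=j$ is allowed.

\begin{lemma}\label{lem:id}
For every sample,
\begin{equation}\label{eq:id}
(T-1)\tilde\kappa^{(ij)}=T\|\hat\Delta_{ij}\|^2-\frac T{T-1}\hat\tau_i\hat\tau_j-r_{ij},
\end{equation}
where
\[
r_{ij}:=\frac{T(2T-1)}{2(T-1)^2}\iint\big(1-2\hat F_i(s)\big)\big(1-2\hat F_j(t)\big)\hat\Delta_{ij}(s,t)\,ds\,dt.
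\]
In particular, $|r_{ij}|\le3\iint|\hat\Delta_{ij}|$.
\end{lemma}

\begin{proof}
We have $|x-y|=\int|\one\{x\le s\}-\one\{y\le s\}|\,ds$, and $\tilde h$ is linear in the distances. Hence $\tilde\kappa^{(ij)}=\iint\tilde\kappa_{s,t}\,ds\,dt$, where $\tilde\kappa_{s,t}$ is the estimate \eqref{eq:est} for the zero-one data $\one\{x_{im}\le s\}$, $\one\{x_{jm}\le t\}$. All integrands here are step functions with bounded support.

Fix $s,t$. Let $p=\hat F_i(s)$ and $q=\hat F_j(t)$ be the means of these data, and let $u_m,v_m$ be the data with the means subtracted. The first distance matrix is now $(u_m-u_n)^2$, with row averages $u_m^2+\overline{u^2}$ and overall average $2\overline{u^2}$. So the two kernels in \eqref{eq:est} become
\[
u_mu_n+\frac{u_m^2+u_n^2}{2(T-1)}\qquad\text{and}\qquad v_mv_n+\frac{v_m^2+v_n^2}{2(T-1)}.
\]
Sum their product over all $m,n$. The cross terms vanish, since $\sum u_m=\sum v_m=0$. Subtracting the terms with $m=n$ and dividing by $T$, we get
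\[
(T-1)\tilde\kappa_{s,t}=T(\overline{uv})^2+\frac{T}{2(T-1)^2}\Big(\overline{u^2v^2}+\overline{u^2}\;\overline{v^2}\Big)-\frac{T^2}{(T-1)^2}\,\overline{u^2v^2}.
\]
Here $\overline{uv}=\hat\Delta_{ij}(s,t)$. For zero-one data $u_m^2=p(1-p)+(1-2p)u_m$, and similarly for $v_m$. Therefore
\[
\overline{u^2}\;\overline{v^2}=p(1-p)q(1-q),\qquad
\overline{u^2v^2}=p(1-p)q(1-q)+(1-2p)(1-2q)\,\overline{uv}.
\]
Substituting these and integrating over $s,t$ gives \eqref{eq:id}.
\end{proof}

We use dominated convergence in the form given by \citet{P60}: if $|f_T|\le B_T$, if $f_T\to f$ and $B_T\to B$ almost everywhere, and if $\int B_T\to\int B<\infty$, then $\int f_T\to\int f$. This is Fatou's lemma applied to $B_T\pm f_T$.

\begin{lemma}\label{lem:as}
Almost surely, $\hat\tau_i\to\tau_i$ and $\tilde\kappa^{(ij)}\to\kappa^{(ij)}$. If $\BE|X_iX_j|<\infty$, then also $\iint|\hat\Delta_{ij}|\to\iint|\Delta_{ij}|<\infty$ almost surely.
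\end{lemma}

\begin{proof}
Put $U_s:=|\one\{X_i\le s\}-\one\{0\le s\}|$, so that $\int U_s\,ds=|X_i|$, and define $V_t$ in the same way from $X_j$. Subtracting constants does not change sample variances or covariances. So, with $p,q$ as above,
\[
p(1-p)\le\overline{U_s},\qquad
\hat\Delta_{ij}(s,t)^2\le p(1-p)q(1-q),\qquad
|\hat\Delta_{ij}(s,t)|\le\overline{U_sV_t}+\overline{U_s}\;\overline{V_t}.
\]
The three right sides have integrals $\overline{|X_i|}$, $\hat\tau_i\hat\tau_j$ and $\overline{|X_iX_j|}+\overline{|X_i|}\;\overline{|X_j|}$. By the strong law and Fubini's theorem, with probability one both sides of each inequality converge to their population versions for almost every $s,t$. Now apply dominated convergence to the inequalities in turn. The first gives $\hat\tau_i\to\tau_i$. The second then gives $\|\hat\Delta_{ij}\|^2\to\kappa^{(ij)}$. The third gives the last assertion of the lemma.

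Finally, convergence of $\overline{|X_j|}$ forces $\max_{m\le T}|x_{jm}|=o(T)$. Hence $\overline{|X_iX_j|}\le\overline{|X_i|}\max_{m\le T}|x_{jm}|=o(T)$ under first moments alone. The third inequality now gives $r_{ij}=o(T)$, and \eqref{eq:id} gives $\tilde\kappa^{(ij)}\to\kappa^{(ij)}$.
\end{proof}

\section{The $\tilde S_B$ statistic}\label{sec:sb}

Let $w_{ij}\ge0$ be spatial weights with $w_{ii}=0$ and $S_0:=\sum_{i,j}w_{ij}>0$. For row-standardized weights, $S_0=R$. The spatial Bergsma statistic is
\[
\tilde S_B:=\sum_{i<j}d_{ij}\tilde\kappa^{(ij)},\qquad
d_{ij}:=\frac{w_{ij}+w_{ji}}{S_0\sqrt{\tilde\kappa^{(ii)}\tilde\kappa^{(jj)}}},
\]
where we set $d_{ij}=0$ if the denominator vanishes. By Lemma \ref{lem:as} and \eqref{eq:eigen},
\begin{equation}\label{eq:a}
d_{ij}\xrightarrow{a.s.}a_{ij}:=\frac{w_{ij}+w_{ji}}{S_0\sqrt{\sum_{k,l}\big(\lambda_k^{(i)}\lambda_l^{(j)}\big)^2}}.
\end{equation}

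\subsection{Asymptotic distribution under spatial dependence}

This subsection is not needed for the null case. Define
\[
H_1^{(ij)}(x,y):=4\big(\BE[h_i(x,X_i)h_j(y,X_j)]-\kappa^{(ij)}\big).
\]
The term $4\BE[h_i(x,X_i)h_j(y,X_j)]$ is the covariance of $|x-X_i|-\gamma_i(X_i)$ and $|y-X_j|-\gamma_j(X_j)$. Multiplying this out, and subtracting its mean $4\kappa^{(ij)}$, gives the function $H_1$ of \citet{KBB23}. Their formula contains $\BE[|x-X_i||y-X_j|]$, so it presupposes $\BE|X_iX_j|<\infty$. They assume in addition that $H_1$ has finite variance, which turns out to be automatic.

\begin{theorem}\label{thm:normal}
Assume $\BE|X_iX_j|<\infty$ for all $i<j$. Then the vector $\big(\frac12H_1^{(ij)}(X_i,X_j)\big)_{i<j}$ has a finite covariance matrix $\Sigma$. With $\mathbf a:=(a_{ij})_{i<j}$, as $T\to\infty$,
\[
\sum_{i<j}d_{ij}\sqrt T\big(\tilde\kappa^{(ij)}-\kappa^{(ij)}\big)\xrightarrow{D}N(0,\mathbf a^\top\Sigma\mathbf a).
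\]
\end{theorem}

\begin{proof}
Fix $i<j$ and let $\Psi:=\phi_i(X_i)\otimes\phi_j(X_j)-\Delta_{ij}$, which has mean $0$. By \eqref{eq:inner}, $\|\phi_i(x)\|^2\le|x|+\BE|X_i|$, so $\BE\|\Psi\|^2<\infty$. Also by \eqref{eq:inner}, $H_1^{(ij)}(X_i,X_j)=4\langle\Delta_{ij},\Psi\rangle$, which is therefore centered with finite variance. We have
\[
\hat\Delta_{ij}=\Delta_{ij}+\overline\Psi-\overline{\phi_i(X_i)}\otimes\overline{\phi_j(X_j)},
\]
and each of the three averages has expected squared norm $O(1/T)$. By Lemmas \ref{lem:id} and \ref{lem:as},
\[
\tilde\kappa^{(ij)}=\|\hat\Delta_{ij}\|^2+O_P(1/T)=\kappa^{(ij)}+2\langle\Delta_{ij},\overline\Psi\rangle+O_P(1/T).
\]
The multivariate central limit theorem and \eqref{eq:a} finish the proof.
\end{proof}

\subsection{Asymptotic distribution under spatial pairwise independence}

Let $\alpha$ range over the indices $(ik,jl)$ with $i<j$, and put
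\[
b_\alpha:=a_{ij}\lambda_k^{(i)}\lambda_l^{(j)},\qquad G_\alpha:=g_k^{(i)}(X_i)\,g_l^{(j)}(X_j).
\]
The $b_\alpha$ are nonnegative, and summable by \eqref{eq:eigen}. Under pairwise independence, each $G_\alpha$ has mean $0$ and variance $1$.

\begin{theorem}\label{thm:null}
Let $X_1,\dots,X_R$ be pairwise independent. Then, as $T\to\infty$,
\begin{equation}\label{eq:limit}
T\tilde S_B\xrightarrow{D}L:=\sum_\alpha b_\alpha(Z_\alpha^2-1)
=\frac1{S_0}\sum_{i<j}(w_{ij}+w_{ji})\frac{\sum_{k,l}\lambda_k^{(i)}\lambda_l^{(j)}(Z_{ik,jl}^2-1)}{\sqrt{\sum_{k,l}\big(\lambda_k^{(i)}\lambda_l^{(j)}\big)^2}},
\end{equation}
where the $Z_\alpha$ are jointly Gaussian standard normal variables with $\BE Z_\alpha Z_\beta=\BE G_\alpha G_\beta$. Moreover:
\begin{enumerate}
\item[(a)] For fixed $i<j$, the $Z_{ik,jl}$ are i.i.d. If every set of at most four of the $X_i$ is independent, then all the $Z_\alpha$ are i.i.d.
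\item[(b)] The law of $L$ equals the law obtained with i.i.d.\ $Z_\alpha$ if and only if $\BE G_\alpha G_\beta=0$ whenever $\alpha\ne\beta$ and $b_\alpha b_\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha=(ik,jl)$, write $U=g_k^{(i)}(X_i)$ and $V=g_l^{(j)}(X_j)$, with observed values $U_m,V_m$. Set
\[
Z_{\alpha,T}:=\sqrt T\,\scov(U,V)=\frac1{\sqrt T}\sum_{m=1}^T(U_m-\overline U)V_m=\sqrt T\;\overline{G_\alpha}-\big(\sqrt T\;\overline U\big)\overline V.
\]
Conditioning on the $U_m$ in the middle expression gives $\BE Z_{\alpha,T}^2=\BE\,\scov(U,U)\le1$. In the last expression, $(\sqrt T\;\overline U)\overline V\to0$ in probability. So, by the multivariate central limit theorem, any finite set of the $Z_{\alpha,T}$ converges jointly in distribution to the corresponding $Z_\alpha$.

For $i<j$, independence gives $\BE|X_iX_j|<\infty$ and $\Delta_{ij}=0$. Hence $r_{ij}\to0$ and $\hat\tau_i\hat\tau_j\to\sum_{k,l}\lambda_k^{(i)}\lambda_l^{(j)}$ almost surely, by Lemma \ref{lem:as}. Inserting \eqref{eq:parseval} in \eqref{eq:id}, we obtain
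\[
(T-1)\tilde\kappa^{(ij)}=\sum_{k,l}\lambda_k^{(i)}\lambda_l^{(j)}\big(Z_{(ik,jl),T}^2-1\big)+o(1)\quad\text{almost surely}.
\]
The sum has expected absolute value at most $2\tau_i\tau_j$. So \eqref{eq:a} gives
\[
T\tilde S_B=L_T+o_P(1),\qquad L_T:=\sum_\alpha b_\alpha(Z_{\alpha,T}^2-1).
\]
Let $A$ be a finite set of indices. The part of $L_T$ indexed by $A$ converges in distribution to the same part of $L$. In both $L_T$ and $L$, the remaining part has expected absolute value at most $2\sum_{\alpha\notin A}b_\alpha$. Therefore, for real $\theta$,
\[
\limsup_{T\to\infty}\big|\BE e^{\mathrm i\theta L_T}-\BE e^{\mathrm i\theta L}\big|\le4|\theta|\sum_{\alpha\notin A}b_\alpha.
\]
Letting $A$ increase to the whole index set proves \eqref{eq:limit}.

(a) If $\alpha\ne\beta$ belong to the same pair of regions, then $\BE G_\alpha G_\beta=0$ by independence of that pair and orthonormality. If they belong to different pairs, then $G_\alpha G_\beta$ involves at most four regions, and some region occurs exactly once. When these regions are independent, the expectation factorizes, and that region contributes the factor $0$. Uncorrelated jointly Gaussian variables are independent.

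(b) If the condition holds, the $Z_\alpha$ with $b_\alpha>0$ are independent. For the converse, the series for $L$ converges absolutely in $L^2$, and $\cov(Z_\alpha^2,Z_\beta^2)=2(\BE Z_\alpha Z_\beta)^2$. Hence
\[
\operatorname{var}L=2\sum_\alpha b_\alpha^2+2\sum_{\alpha\ne\beta}b_\alpha b_\beta(\BE G_\alpha G_\beta)^2.
\]
The first term is the variance in the i.i.d.\ case, and the second is positive if the condition fails.
\end{proof}

Theorem 2 of \citet{KBB23} is \eqref{eq:limit} with i.i.d.\ $Z_\alpha$. By (a), it holds for mutually independent regions. Part (b) describes all the cases in which it holds.

\section{An example with four regions}\label{sec:ex}

We use the classical parity construction associated with Bernstein. Let $X_1,X_2,X_3$ be independent and uniform on $\{-1,1\}$, and let $X_4:=X_1X_2X_3$. Any three of these variables are independent. Take $w_{ij}=1/3$ for all $i\ne j$.

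On $\{-1,1\}$ we have $|x-y|=1-xy$, so $h_i(x,y)=xy/2$. There is one nonzero eigenvalue, $1/2$, with eigenfunction $g(x)=x$. All hypotheses of the original Theorem 2 hold. The $G_\alpha$ are the six products $X_iX_j$, each with $b_\alpha=1/6$. But
\[
X_1X_2=X_3X_4,\qquad X_1X_3=X_2X_4,\qquad X_2X_3=X_1X_4,
\]
and the three distinct products are uncorrelated. Theorem \ref{thm:null} gives
\[
T\tilde S_B\xrightarrow{D}\tfrac13\chi_3^2-1,
\]
which has variance $2/3$. Independent $Z_\alpha$ would give $\frac16\chi_6^2-1$, which has variance $1/3$. A test at nominal level $0.05$ based on the latter law has asymptotic size about $0.098$. In particular, ``four'' cannot be replaced by ``three'' in Theorem \ref{thm:null}(a).

\section{Discussion}

The three terms of \eqref{eq:id} account for the null limit. The first is a weighted sum of squares of ordinary sample covariances, and produces the chi-square variables. The second produces the centering, and the third tends to zero. For $i=j$, the same identity gives the limit of the denominators. Finite means suffice throughout, since they make the eigenvalues summable.

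Pairwise independence determines the limit for each pair of regions, but the joint limit depends on the laws of triples and quadruples. The null simulations of \citet{KBB23} use fully independent regions, so they are covered by Theorem \ref{thm:null}(a). If the null hypothesis is pairwise independence alone, critical values must allow for the covariances $\BE G_\alpha G_\beta$.

\end{document}
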